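# The Value of Personalized Discounts in Policy Targeting with Market Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Park (2026) shows how to compute the best allocation of a single discount coupon when coupons move equilibrium prices. This paper determines how far that allocation can be improved by giving every group its own rate, under the same maximal discount $\tau$ and the same welfare function, which charges no cost for coupons. For Cobb-Douglas utilities and constant supply elasticity $\kappa$, we find the exact worst-case ratio between the two welfare gains and construct the extremal populations. With a 10 percent coupon and $\kappa=1.11$, personalization never adds more than 0.4 percent. We also find the exact ratio when the single rate is chosen optimally. It is at most $3/2$ for $\kappa\ge1$ and grows logarithmically as $\kappa\to0$. For menus of $k$ rates we find the exact worst-case loss whenever $\kappa$ exceeds an explicit threshold, which is at most $1/k$. Under Park's general conditions for supermodularity, which include a zero cross-price effect, the ratio is at most $1+\tau/\kappa$, where $\kappa$ is now an arc elasticity. With an optimally chosen rate, its worst case is $1+\Theta(\log(1+\tau/\kappa))$.

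## 1 Introduction

A government that subsidizes a good must decide who receives the subsidy and how many different rates to offer. A program with one rate is easy to administer. It is also coarse, because a poor household and a nearly poor household must be treated either identically or very differently. When supply is not perfectly elastic, every discount raises the price paid by everyone, and the planner would like to spend this price pressure where it does the most good. How much is lost by using only one rate?

Much of the literature on treatment choice takes a binary treatment as given (Manski 2004; Kitagawa and Tetenov 2018; Athey and Wager 2021), as does the study of targeting under market interference by Munro, Kuang and Wager (2025). The closest work is Park (2026), whose model we use. Park proves that welfare is supermodular in the coupon assignment, so that the best binary allocation can be found in polynomial time. The proof extends welfare to fractional assignments. These have an economic meaning, since they are personalized discounts. Park does not compare the binary optimum with them, and we know of no earlier bound on the difference.

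We make two contributions. First, we solve the worst-case comparison in the Cobb-Douglas benchmark. The ratio between the personalized and the single-rate welfare gain is determined exactly for every discount cap and every supply elasticity, both when the single rate equals the cap and when it is optimized. The matching examples need only income heterogeneity. Once the elasticity exceeds an explicit threshold, we also show that rates equally spaced on a logarithmic scale have the smallest worst-case loss among menus of a given size. This remains true when competing menus may be tailored to the population.

Second, we cover all economies that satisfy Park's general sufficient conditions. The relative gain from personalization is at most the discount cap divided by the arc elasticity of supply. If the single rate is optimized, it is at most logarithmic in this quantity. Examples show that the first bound is attained in the limit of large discounts, and that the second has the right order for all parameter values.

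Our question belongs to the literature on coarse instruments. Wilson (1989) obtains losses of order $1/k^2$ with $k$ priority classes. McAfee (2002) and Hoppe, Moldovanu and Ozdenoren (2011) give guarantees for matching with two classes. Elmachtoub, Gupta and Hamilton (2021) and Jin and Li (2026) bound the revenue lost by using few prices. These results concern other objectives and do not include the effect of one group's subsidy on another group's price.

There is also a link to information theory, because Cobb-Douglas welfare has the form of the Donsker-Varadhan functional. Bhatt et al. (2021) and Pensia, Jog and Loh (2024) show that one-bit quantization can lose a logarithmic factor of mutual information or of a symmetric divergence, with bounds that match up to constant factors. For the Kullback-Leibler divergence with bounded likelihood ratio, our argument determines the worst-case factor to within an additive one (Remark 2).

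Several tools are borrowed. Rounding with a common random shift combines the threshold rounding of Lovász (1983) with the dither of Roberts (1962). Rounding by coordinatewise convexity is in the spirit of Ageev and Sviridenko (2004). Averaging over levels with weight $ds/s$ is the familiar argument behind reverse Markov inequalities.

Section 2 states the model and the results. Section 3 evaluates them at Park's calibration, and Section 4 concludes. All proofs are in the Appendix.

## 2 Model

There are $G$ groups and two goods, $\alpha$ and $\beta$. Group $g$ has utility $U^{(g)}$, income $M_g>0$ and welfare weight $\lambda_g>0$. It pays $(1-\tau_g)p_\alpha$ for good $\alpha$ and $p_\beta$ for good $\beta$, where $0\le\tau_g\le\tau$ and $0<\tau<1$. Prices equate aggregate demand with the supplies $S_\alpha(p_\alpha)$ and $S_\beta(p_\beta)$. Welfare $V$ is the $\lambda$-weighted sum of equilibrium utilities.

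We measure discounts in logarithms:
$$
z_g=-\log(1-\tau_g)\in[0,\ell],\qquad \ell=-\log(1-\tau).
$$
The welfare gain of a policy $z$ is $\Delta(z)=V(z)-V(0)$. We compare its maxima over three classes of policies.

- $\Delta_{\rm bin}$ is the maximum over $\{0,\ell\}^G$. This is the problem in Park (2026).
- $\Delta_k$ is the maximum over policies in $[0,\ell]^G$ with at most $k$ distinct positive values. The planner chooses the values as well as the recipients.
- $\Delta_\infty$ is the maximum over all of $[0,\ell]^G$.

Thus $\Delta_{\rm bin}\le\Delta_1\le\Delta_2\le\dots\le\Delta_\infty$.

### 2.1 Cobb-Douglas Utilities

**Assumption 1.** Utilities are $U^{(g)}=\gamma_g\log Q_\alpha+(1-\gamma_g)\log Q_\beta$ with $0<\gamma_g<1$. Both supplies have constant positive elasticity, and that of good $\alpha$ is $\kappa$.

Under Assumption 1, $p_\beta$ does not depend on the policy, and $p_\alpha^{1+\kappa}$ is proportional to $\sum_g\gamma_gM_ge^{z_g}$. Put
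$$
\Gamma=\sum_g\lambda_g\gamma_g,\qquad \mu_g=(1+\kappa)\frac{\lambda_g\gamma_g}{\Gamma},\qquad \nu_g=\frac{\gamma_gM_g}{\sum_j\gamma_jM_j}.
$$
Then
$$
\Delta(z)=\frac{\Gamma}{1+\kappa}\Psi(z),\qquad \Psi(z)=\sum_g\mu_gz_g-\log\sum_g\nu_ge^{z_g}. \tag{1}
$$
The weights $\mu$ sum to $1+\kappa$ and the spending shares $\nu$ sum to one. Universal treatment gives $\Psi=\kappa\ell$.

The results are expressed through the following functions, for $0\le a\le1$ and $s>0$:
$$
D(s)=\log\frac{\sinh(s/2)}{s/2},\qquad \Lambda(a,s)=as+\log(1-a+ae^{-s}),\qquad H(s)=\max_a\Lambda(a,s).
$$
They satisfy $D(s)\le s^2/24$ and $H(s)\le\min\{s^2/8,\,s\}$. In this subsection, suprema are over $G$ and all $(\gamma_g,M_g,\lambda_g)_{g\le G}$, with $\kappa$ and $\tau$ fixed.

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(i) For all $\kappa>0$ and $\tau\in(0,1)$,*
$$
\sup\frac{\Delta_\infty}{\Delta_{\rm bin}}=1+\frac{D(\ell)}{\kappa\ell}.
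$$

*(ii) For every $k\ge1$, some policy with values in $\{0,\ell/k,2\ell/k,\dots,\ell\}$ has gain at least $\Delta_\infty-\Gamma D(\ell/k)/(1+\kappa)$. If $\kappa\ell\ge H(\ell/k)$, then*
$$
\sup\frac{\Delta_\infty-\Delta_k}{\Gamma}=\frac{D(\ell/k)}{1+\kappa}.
$$
*The condition holds whenever $\kappa\ge\min\{\ell/(8k^2),\,1/k\}$.*

For small discounts, the relative gain in part (i) is about $\tau/(24\kappa)$. Part (ii) shows that the additive loss falls like $1/k^2$. It also shows that, above the threshold, a planner who designs the menu after seeing the population has the same worst-case loss as one who commits to equal spacing in advance.

When supply is very inelastic, the ratio in part (i) becomes large. The planner may then do better by lowering the single rate. Define
$$
J(c,\ell)=\int_0^\ell\int_0^1\min\{\Lambda(a,s),\,c\}\,da\,\frac{ds}{s}.
$$

**Theorem 2.** *Suppose that Assumption 1 holds. For all $\kappa>0$ and $\tau\in(0,1)$,*
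$$
\sup\frac{\Delta_\infty}{\Delta_1}=R(\kappa,\tau):=1+\frac{J(\kappa\ell,\ell)}{\kappa\ell}.
$$

**Corollary 1.** *The function $R$ has the following properties.*

*(i) $R=1+D(\ell)/(\kappa\ell)$ if and only if $\kappa\ell\ge H(\ell)$.*

*(ii) $R$ is nondecreasing in $\tau$, and*
$$
\lim_{\tau\to1}R(\kappa,\tau)=\begin{cases}1+\dfrac1{2\kappa},&\kappa\ge1,\\[2mm] 1+\dfrac\kappa2+\log\dfrac1\kappa,&\kappa\le1.\end{cases}
$$

*(iii) For fixed $\tau$, $R=\frac12\log(1/\kappa)+O(1)$ as $\kappa\to0$.*

*(iv) $R\ge1+\frac1{116}\log(1+\tau/\kappa)$ for all $\kappa$ and $\tau$.*

There are therefore two regimes. Above the elasticity $H(\ell)/\ell$, which is about $\tau/8$ for small discounts, the freedom to choose the rate does not improve the worst case. Below it, this freedom reduces the growth of the ratio from $1/\kappa$ to $\log(1/\kappa)$. If supply is convex, meaning $\kappa\ge1$, a single coupon always secures two thirds of the personalized gain. No larger fraction holds for all $\kappa\ge1$ and all $\tau$.

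**Remark 1.** The additive bounds are robust to costs. If each recipient costs a fixed amount $\xi\ge0$, as in Park's Remark 1, the upper bound in Theorem 1(ii) holds unchanged for net welfare. If the planner also bears a nonnegative linear cost of the fiscal outlay, it holds with $\Gamma H(\ell/k)\le\Gamma\ell^2/(8k^2)$ in place of $\Gamma D(\ell/k)/(1+\kappa)$. We do not claim the ratio bounds when coupons are costly.

**Remark 2.** Consider positive probability vectors $\mu,\nu$ on a finite set such that $\log(\mu_g/\nu_g)$ ranges over an interval of length at most $\ell$. Suppose that every partition into two cells has Kullback-Leibler divergence at most $c>0$. The supremum of $\mathrm{KL}(\mu\|\nu)$ over such pairs lies between $J(c,\ell)$ and $J(c,\ell)+c$. For fixed $\ell$ and $c\to0$, it equals $c\,[\frac12\log(1/c)+O(1)]$.

### 2.2 Extremal Examples with Cobb-Douglas Utilities

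The worst cases are easiest to describe with a continuum of households $a\in[0,1+\kappa]$, ordered from poor to rich. The weight $\mu$ is Lebesgue measure, the spending distribution $\nu$ is a probability measure with bounded density, and the sums in (1) become integrals. Lemma 1 in the Appendix approximates any such population by finite ones with equal weights and identical preferences. The suprema above are therefore unchanged if groups may differ only in income.

**Example 1.** The density of $\nu$ is zero on $[0,\kappa]$ and proportional to $e^{\ell a}$ on $[\kappa,1+\kappa]$.

A fraction $\kappa/(1+\kappa)$ of households has negligible income. The others have log-uniform incomes, and the richest of them has $1/(1-\tau)$ times the income of the poorest. With the full coupon, every income cutoff in this range gives the same welfare as universal treatment. Personalized discounts equalize consumption of good $\alpha$ across the range and do strictly better. This population gives the lower bounds in Theorem 1.

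**Example 2.** For $c>0$ and $0\le a\le1+c/\ell$, define
$$
L_c(a)=\max\left\{0,\ \sup_{0<s\le\ell}\frac{e^{as-c}-1}{e^s-1}\right\}. \tag{2}
$$
Let $\nu([0,a])=L_{\kappa\ell}(a)$.

This is the most unequal spending distribution for which no single coupon, at any rate up to $\tau$, beats universal treatment at rate $\tau$. It gives the lower bound in Theorem 2, and it coincides with Example 1 when $\kappa\ell\ge H(\ell)$.

### 2.3 General Utilities

We now drop the functional forms.

**Assumption 2.**

(i) Each group's demand for good $\beta$ does not depend on its price for good $\alpha$. Each group exhausts its budget and spends a positive amount on good $\alpha$.

(ii) At the equilibrium value of $p_\beta$, each group's indirect utility $v_g(p)$, as a function of its own price for good $\alpha$, is twice continuously differentiable. It satisfies $v_g'<0$ and $0\le-pv_g''/v_g'\le1$.

(iii) $S_\alpha$ is strictly increasing and twice continuously differentiable, and revenue $pS_\alpha(p)$ is convex.

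Part (i) is the zero cross-price condition in Park's Theorem 2. It leaves the market for good $\beta$ unaffected by the policy. Part (ii) corresponds to Park's Assumptions 2 and 4. Part (iii) makes the price concave in revenue, which is the content of Park's Assumption 5. It holds for every convex or constant-elasticity supply curve. Assumption 1 is a special case.

Let $p^0$ and $p^1$ be the prices of good $\alpha$ under no treatment and under universal treatment at rate $\tau$. We now let $\kappa$ denote the arc elasticity
$$
\kappa=\frac{\log S_\alpha(p^1)-\log S_\alpha(p^0)}{\log p^1-\log p^0}.
$$

**Theorem 3.** *Suppose that Assumption 2 holds. Then*

*(i) $\Delta_\infty\le(1+\tau/\kappa)\,\Delta_{\rm bin}$;*

*(ii) $\Delta_\infty\le\big(6+\log(1+\tau/\kappa)\big)\,\Delta_1$.*

*For every $\kappa>0$ and $\tau\in(0,1)$, the supremum over all such economies satisfies*
$$
1+\tfrac1{116}\log(1+\tau/\kappa)\ \le\ \sup\frac{\Delta_\infty}{\Delta_1}\ \le\ 1+4\log(1+\tau/\kappa).
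$$

The single number $\tau/\kappa$ thus governs the worst-case value of personalization. By Corollary 1(ii), the coefficient one on the logarithm in part (ii) cannot be lowered. The next example shows that the coefficient on $\tau/\kappa$ in part (i) cannot be lowered either.

**Example 3.** Let $S_\alpha(p)=p^\kappa$, $G=2$ and $\ell>1$. Group 1 is Cobb-Douglas and group 2 has utility $-(Q_\alpha Q_\beta)^{-1/2}$. Choose incomes so that group 1 has share $e^{-\ell+\sqrt\ell}$ of initial spending on good $\alpha$. Choose weights so that a fall $y$ in a group's log price adds $y$ to welfare for group 1 and $1-e^{-y/2}$ for group 2. Then $\Delta_\infty/\Delta_{\rm bin}\to1+1/\kappa$ as $\tau\to1$.

Here a full coupon for the poor group raises the price enough to harm the other group severely. A slightly smaller discount would deliver almost the same benefit with little price effect.

## 3 Empirical Illustration

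Park calibrates the Cobb-Douglas model to household data from the Philippines, with $\tau=0.1$ and $\kappa=1.11$. Theorem 1 needs no further information about households. Table 1 evaluates it at the elasticities that Park tabulates.

**Table 1.** Largest possible increase in the welfare gain from personalization, in percent of $\Delta_{\rm bin}$

| Supply elasticity | 0.05 | 0.2 | 0.5 | 1 | 1.11 | 3 | 5 |
|---|---|---|---|---|---|---|---|
| $\tau=0.1$ | 8.78 | 2.19 | 0.88 | 0.44 | 0.40 | 0.15 | 0.09 |
| $\tau=0.5$ | 57.5 | 14.4 | 5.75 | 2.88 | 2.59 | 0.96 | 0.58 |

Park reports gains of 3.818 from universal treatment and 3.897 from the optimal binary allocation. The first number equals $\Gamma\kappa\ell/(1+\kappa)$. By Theorem 1(ii), personalization can add at most $3.818\,D(\ell)/(\kappa\ell)\approx0.015$. This is about one fifth of what binary targeting adds to universal treatment. If only Assumption 2 is maintained, with the same arc elasticity, Theorem 3 still limits the increase to about 9 percent.

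## 4 Conclusion

In the Cobb-Douglas benchmark we have determined exactly how much the optimal binary coupon allocation can lose against personalized discounts with the same cap. Under the general conditions for supermodularity, we have determined the order of the worst-case loss for an optimally chosen single rate. In both cases one rate is nearly enough when the discount is small relative to the supply elasticity.

Two sets of constants remain undetermined: the exact worst case under Assumption 2 at a given $\tau$, and the exact loss of $k\ge2$ rates when $\kappa\ell<H(\ell/k)$.

## Appendix: Proofs of Results

### A.1 Preliminaries

We write $\mu(A)$ and $\nu(A)$ for the total weights of a set $A$, and $[u]_+=\max\{u,0\}$.

The function $\Lambda$ is concave in $a$, vanishes at $a=0$ and $a=1$, and satisfies $\Lambda\le as$. At $s=0$, both $\Lambda$ and $\partial_s\Lambda$ vanish. Moreover,
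$$
a(1-a)e^{-s}\ \le\ \partial_s^2\Lambda=\frac{a(1-a)e^{-s}}{(1-a+ae^{-s})^2}\ \le\ \frac14 .
$$
Hence $\Lambda$ is convex and strictly increasing in $s$ for $0<a<1$, and
$$
\tfrac12a(1-a)e^{-s}s^2\le\Lambda(a,s)\le s^2/8. \tag{3}
$$
This gives the stated bound on $H$. The bound on $D$ follows from $\sinh u\le ue^{u^2/6}$ for $u\ge0$.

**Lemma 1.** *Fix a continuum population and a monotone policy $z^*$ for it. There are finite populations with equal weights and identical preferences, indexed by $G$, for which the following hold as $G\to\infty$. The personalized maximum of $\Psi$ has limit inferior at least $\Psi(z^*)$. Its maximum over binary policies, or over policies with $k$ rates, has limit superior at most the corresponding supremum in the continuum.*

*Proof.* Divide $[0,1+\kappa]$ into $G$ equal intervals $I_g$. Set $\lambda_g=1$, $\gamma_g=1/2$ and $M_g=(1-1/G)\nu(I_g)+1/G^2$. Then $\mu_g=(1+\kappa)/G$ and $\nu_g=M_g$.

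Identify a finite policy with a step function. The quantities $\sum_g\nu_ge^{z_g}$ and $\int e^z\,d\nu$ are both at least one and differ by at most $e^\ell/G$. So the two values of $\Psi$ differ by at most $e^\ell/G$, uniformly over policies. This proves the second claim. For the first, evaluate $z^*$ at the midpoints of the intervals and apply bounded convergence. ∎

### A.2 Proof of Theorem 1

Let $h=\ell/k$.

**Upper bounds.** Fix $z\in[0,\ell]^G$ and let $T$ be uniform on $[0,1)$. Define
$$
\hat z_g=h\lfloor z_g/h+T\rfloor=z_g+hT-hT_g,
$$
where $T_g$ is the fractional part of $z_g/h+T$. Then $\hat z_g\in\{0,h,\dots,\ell\}$. Each $T_g$ is uniform, so $\mathbb E\hat z_g=z_g$. We take the common term $hT$ out of the logarithm before applying Jensen's inequality:
$$
\begin{aligned}
\mathbb E\log\sum_g\nu_ge^{\hat z_g}
&=\frac h2+\mathbb E\log\sum_g\nu_ge^{z_g}e^{-hT_g}\\
&\le\frac h2+\log\frac{1-e^{-h}}h+\log\sum_g\nu_ge^{z_g}\\
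&=D(h)+\log\sum_g\nu_ge^{z_g}.
\end{aligned}
$$
Thus some realization satisfies $\Psi(\hat z)\ge\Psi(z)-D(h)$. This is the upper bound in (ii). For (i), take $k=1$ and use that universal treatment gives $\Psi=\kappa\ell$.

**Lower bounds.** Consider Example 1. On $[\kappa,1+\kappa]$ put $u(a)=\ell(1+\kappa-a)$. There $\nu$ has density $e^{-u}/N$, where $N=(1-e^{-\ell})/\ell$. Let $z^*=\ell$ on $[0,\kappa]$ and $z^*=u$ elsewhere. Then
$$
\Psi(z^*)=\kappa\ell+\ell/2+\log N=\kappa\ell+D(\ell).
$$

Let $z$ be any measurable policy with values in a menu $0=s_0\le s_1\le\dots\le s_k=\ell-\varepsilon$, where $\varepsilon\ge0$. Regard $\eta=z-u$ as a random variable under the uniform distribution on $[\kappa,1+\kappa]$. Then
$$
\Psi(z^*)-\Psi(z)\ge\kappa\varepsilon+\log\mathbb Ee^\eta-\mathbb E\eta. \tag{4}
$$

Since $u$ is uniform on $[0,\ell]$, the variable $\eta$ has a density $f$, and almost everywhere
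$$
f(v)\le\frac1\ell\,\#\{j:0<s_j-v<\ell\}.
$$
The count can equal $k+1$ only if it includes both $j=0$ and $j=k$, which requires $-\varepsilon<v<0$. Therefore
$$
hf(v)\le1+\tfrac1k\mathbf 1\{-\varepsilon<v<0\}. \tag{5}
$$

Let $F$ be the distribution function of $\eta$, so that $F(\eta)$ is uniform. On $[0,1]$ define
$$
w(a)=\frac{he^{ha}}{e^h-1},\qquad K(a)=a-\frac{e^{ha}-1}{e^h-1}.
$$
Then $w$ is a probability density, $K'=1-w$, $K\ge0$ and $K(0)=K(1)=0$. Substitution shows that
$$
hK(a)=\Lambda\Big(1-\frac{e^{ha}-1}{e^h-1},\,h\Big),\qquad\text{so}\qquad h\max K=H(h). \tag{6}
$$

Apply Jensen's inequality under the probability measure with density $w(F(\eta))$, and then integrate by parts:
$$
\begin{aligned}
\log\mathbb Ee^\eta-\mathbb E\eta
&\ge\mathbb E\big[(w(F(\eta))-1)\eta\big]-\int_0^1w\log w\\
&=\int K(F(v))\,dv-\int_0^1w\log w.
\end{aligned}
$$
By (5) and (6),
$$
\int K(F(v))\,dv\ge h\int_0^1K-\frac\varepsilon\ell H(h).
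$$
Also, $h\int_0^1K=h\int_0^1aw(a)\,da-h/2$ and $\int_0^1w\log w=h\int_0^1aw(a)\,da-\log\frac{e^h-1}h$. Their difference is $D(h)$. Substituting into (4) gives
$$
\Psi(z^*)-\Psi(z)\ge D(h)+\frac\varepsilon\ell\big(\kappa\ell-H(h)\big). \tag{7}
$$

If $\kappa\ell\ge H(h)$, every menu loses at least $D(h)$, and Lemma 1 completes (ii). For (i), take $k=1$ and $\varepsilon=0$. Then (7) shows that every binary policy has $\Psi\le\kappa\ell$, whatever the value of $\kappa$. Lemma 1 completes (i). ∎

### A.3 Proof of Theorem 2

Fix $c>0$. Write $\theta=c/\ell$ and $L=L_c$, as defined in (2).

**Lemma 2.** *The function $L$ is convex and Lipschitz, vanishes on $[0,\theta]$, and has $L(1+\theta)=1$. Almost everywhere on $(\theta,1+\theta)$,*
$$
\frac{\ell}{e^\ell-1}\le L'\le\frac{\ell e^\ell}{e^\ell-1}. \tag{8}
$$
*Moreover,*
$$
-\int_\theta^{1+\theta}\log L'(a)\,da=J(c,\ell),\qquad\text{and}\qquad D(\ell)=\int_0^\ell\int_0^1\Lambda(a,s)\,da\,\frac{ds}s. \tag{9}
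$$

*Proof.* Let $b(a,s)=(e^{as-c}-1)/(e^s-1)$. Each $b(\cdot,s)$ is convex, so $L$ is convex. For $a\le\theta$ we have $b\le0$, and $b(\theta,\ell)=0$. At $a=1+\theta$ we have $b\le1$, with equality at $s=\ell$. The slopes of $b(\cdot,\ell)$ at $\theta$ and at $1+\theta$ are therefore subgradients of $L$. This gives (8) and the Lipschitz property.

The derivative $\partial_sb$ has the sign of
$$
1-e^{as-c}(1-a+ae^{-s}).
$$
For $a\ge1$ this is positive, because $1-a+ae^{-s}\le e^{-as}$ by Bernoulli's inequality. The maximizer is then $s(a)=\ell$. For $a<1$ the expression equals $1-e^{\Lambda(a,s)-c}$, so the maximizer is
$$
s(a)=\max\{s\le\ell:\Lambda(a,s)\le c\}>0.
$$

At a point of $(\theta,1+\theta)$ where $L$ is differentiable, $L'(a)=\partial_ab(a,s(a))$. Put $\psi(s)=\log\frac{e^s-1}s=D(s)+s/2$. Then
$$
\begin{aligned}
-\log L'(a)&=c+\psi(s(a))-a\,s(a)\\
&=c+\psi(\ell)-a\ell-\int_{s(a)}^\ell(\psi'(s)-a)\,ds.
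\end{aligned}
$$

For $s\le\ell$, let $I_s=\{a\in(0,1):\Lambda(a,s)>c\}$. This is an interval, possibly empty, with $\Lambda=c$ at its endpoints. It lies in $(\theta,1)$ because $\Lambda\le a\ell$. Integrating the last display over $a\in(\theta,1+\theta)$ gives
$$
-\int_\theta^{1+\theta}\log L'=D(\ell)-\int_0^\ell\int_{I_s}(\psi'(s)-a)\,da\,ds. \tag{10}
$$

Let $m_s=1/(1-e^{-s})$. Then $\psi'(s)=m_s-1/s$ and $\partial_a\Lambda=s-1/(m_s-a)$. Hence
$$
\psi'(s)-a=\frac{m_s-a}{s}\,\partial_a\Lambda(a,s).
$$
Integration by parts over $I_s$ yields
$$
\int_{I_s}(\psi'(s)-a)\,da=\frac1s\int_0^1[\Lambda(a,s)-c]_+\,da.
$$
The same calculation over $(0,1)$, at whose endpoints $\Lambda=0$, gives $D'(s)=\frac1s\int_0^1\Lambda\,da$. This proves the second identity in (9). Substituting both formulas into (10), and using $\Lambda-[\Lambda-c]_+=\min\{\Lambda,c\}$, proves the first. ∎

**Lemma 3.** *Let $\mu$ be any nonnegative vector and $\nu$ a probability vector. Suppose that $\Psi(s\mathbf 1_A)\le c$ for all sets $A$ and all $s\in[0,\ell]$. Then $\Psi(z)\le c+J(c,\ell)$ for every $z\in[0,\ell]^G$.*

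*Proof.* The hypothesis reads
$$
s\mu(A)-\log\big(1+(e^s-1)\nu(A)\big)\le c.
$$
Taking $A$ to be the whole set and $s=\ell$ shows that $\mu$ has total mass at most $1+\theta$. Rearranging the inequality and optimizing over $s$ gives $\nu(A)\ge L(\mu(A))$.

Let $\bar z:[0,1+\theta]\to[0,\ell]$ be the nonincreasing function for which $\{\bar z>t\}$ has length $\mu(\{z>t\})$ for all $t\ge0$. Then
$$
\sum_g\mu_gz_g=\int_0^{1+\theta}\bar z\ \le\ c+\int_\theta^{1+\theta}\bar z .
$$
On the other hand,
$$
\begin{aligned}
\sum_g\nu_ge^{z_g}&=1+\int_0^\ell e^t\,\nu(\{z>t\})\,dt\\
&\ge1+\int_0^\ell e^t\,L\big(\mu(\{z>t\})\big)\,dt=\int_\theta^{1+\theta}e^{\bar z}L'.
\end{aligned}
$$
The last interval has length one. By Jensen's inequality and (9), the logarithm of the last integral is at least $\int_\theta^{1+\theta}\bar z-J(c,\ell)$. Subtracting proves the claim. ∎

**Upper bound in Theorem 2.** Let $c$ be the largest value of $\Psi$ over single-rate policies. Then $c\ge\kappa\ell$. The ratio $J(c,\ell)/c$ is nonincreasing in $c$, so Lemma 3 gives
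$$
\frac{\Delta_\infty}{\Delta_1}\le1+\frac{J(c,\ell)}c\le R(\kappa,\tau).
$$

**Lower bound in Theorem 2.** Consider Example 2, where $c=\kappa\ell$ and $\theta=\kappa$. Since $L'$ is nondecreasing, $\nu(A)\ge L(\mu(A))$ for every measurable $A$. By (2), every single-rate policy has $\Psi\le\kappa\ell$.

Let $z^*=\ell$ on $[0,\kappa]$, and on $(\kappa,1+\kappa)$ let
$$
z^*(a)=\log\frac{\ell e^\ell}{(e^\ell-1)L'(a)}.
$$
This policy is monotone, and it takes values in $[0,\ell]$ by (8). The product $e^{z^*}L'$ is constant on $(\kappa,1+\kappa)$. Therefore
$$
\Psi(z^*)=\kappa\ell-\int_\kappa^{1+\kappa}\log L'=\kappa\ell+J(\kappa\ell,\ell).
$$
Lemma 1 completes the proof. ∎

### A.4 Proof of Corollary 1

(i) By (9), $J(c,\ell)=D(\ell)$ exactly when $\Lambda\le c$ throughout the domain of integration. This means $H(\ell)\le c$.

(ii) Substituting $s=\ell u$ gives
$$
R-1=\int_0^1\int_0^1\min\Big\{1,\frac{\Lambda(a,\ell u)}{\kappa\ell}\Big\}\,da\,\frac{du}u .
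$$
By convexity in $s$, for $a<1$ the ratio $\Lambda(a,\ell u)/\ell$ increases to $au$ as $\ell\to\infty$. The inner integral therefore increases to $u/(2\kappa)$ if $u\le\kappa$, and to $1-\kappa/(2u)$ otherwise. Monotone convergence gives the stated limits.

(iii) Fix $\ell$. By (3), $\int_0^1\min\{1,\Lambda/c\}\,da$ is at most $s^2/(8c)$, and it lies between $1-O(c/s^2)$ and $1$. Splitting the outer integral at $s=\sqrt c$ gives $J(c,\ell)/c=\frac12\log(1/c)+O(1)$.

(iv) Since $\tau\le\ell$, the monotonicity in (ii) gives $R-1\ge J(\kappa\tau,\tau)/(\kappa\tau)$. For $s\le1$ and $a\in[\frac14,\frac34]$, (3) gives $\Lambda\ge s^2/29$. Using $\min\{1,u\}\ge u/(1+u)$,
$$
R-1\ge\frac12\int_0^\tau\frac{s\,ds}{29\kappa\tau+s^2}=\frac14\log\Big(1+\frac\tau{29\kappa}\Big)\ge\frac1{116}\log\Big(1+\frac\tau\kappa\Big).\qquad∎
$$

### A.5 Proof of Theorem 3

**Normalization.** Choose units so that $p^0=1$ and $S_\alpha(1)=1$. By Assumption 2(i), each group's own spending on good $\alpha$ is a constant $\nu_g$, and these constants sum to one. The price $p=e^x$ solves
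$$
pS_\alpha(p)=B,\qquad B=\sum_g\nu_ge^{z_g}.
$$
Thus $p$ is increasing and concave in $B$, and $1\le p\le B$.

Let $b=\log p^1$ and $t=\log S_\alpha(p^1)$. Then $b+t=\ell$ and $t=\kappa b$. Every policy has $0\le x\le b$.

Define $\phi_g(y)=\lambda_g[v_g(e^{-y})-v_g(1)]$, so that $\Delta(z)=\sum_g\phi_g(z_g-x)$. By Assumption 2(ii), $\phi_g$ is increasing and concave, with $\phi_g(0)=0$. Convexity of $v_g$ implies that $e^y\phi_g'(y)$ is nondecreasing and that
$$
\phi_g(y+u)\ge\phi_g(y)+\phi_g'(y)(1-e^{-u})\quad\text{for all real }y,u. \tag{11}
$$
Universal treatment gains $\Delta_U=\sum_g\phi_g(t)$, and $0<\Delta_U\le\Delta_{\rm bin}$.

**Proof of (i).** For $\pi\in[0,1]^G$, let $x(\pi)$ be the log price at revenue $B=1+\sum_gb_g\pi_g$, where $b_g=(e^\ell-1)\nu_g$. Define
$$
\Phi(\pi)=\sum_g\big[\pi_g\phi_g(\ell-x(\pi))+(1-\pi_g)\phi_g(-x(\pi))\big].
$$
View $u_{g1}=\phi_g(\ell-x)$ and $u_{g0}=\phi_g(-x)$ as functions of $B$. Each is a convex decreasing function of a concave price, and hence is convex. The difference $u_{g1}-u_{g0}$ is nondecreasing because $\phi_g$ is concave. Therefore
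$$
\frac{\partial^2\Phi}{\partial\pi_g^2}=2b_g(u_{g1}'-u_{g0}')+b_g^2\sum_j\big[\pi_ju_{j1}''+(1-\pi_j)u_{j0}''\big]\ge0.
$$
So $\Phi$ attains its maximum at a vertex, where it equals the gain of a binary policy. Thus $\Phi\le\Delta_{\rm bin}$ everywhere.

Fix a policy $z$ with log price $x$. Put
$$
d_g=\ell-z_g,\qquad r=b-x\in[0,b],\qquad \Gamma_1=\sum_g\phi_g'(t),\qquad E=\sum_g\phi_g'(t)d_g.
$$
Since $z_g-x=t+r-d_g$, concavity gives
$$
\Delta(z)-\Delta_U\le\Gamma_1r-E. \tag{12}
$$

Choose $1-\pi_g=(1-e^{-d_g})/\tau$. Then $1+\pi_g(e^\ell-1)=e^{z_g}$, so $x(\pi)=x$. Applying (11) at $y=t$, with $u=r$ and with $u=r-\ell$, gives
$$
\Delta_{\rm bin}-\Delta_U\ge\Phi(\pi)-\Delta_U\ge\Gamma_1(1-e^{-r})-e^{\ell-r}\sum_g\phi_g'(t)(1-e^{-d_g}).
$$
The last sum is at most $E$. The left side is nonnegative and $e^{r-\ell}\le1$, so multiplying by $e^{r-\ell}$ yields
$$
\Delta_{\rm bin}-\Delta_U\ge e^{-\ell}\Gamma_1(e^r-1)-E\ge(1-\tau)\Gamma_1r-E. \tag{13}
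$$
Subtract (13) from (12), and use $t\Gamma_1\le\Delta_U$:
$$
\Delta(z)-\Delta_{\rm bin}\le\tau\Gamma_1r\le\frac{\tau b}t\,\Delta_U\le\frac\tau\kappa\,\Delta_{\rm bin}.
$$

**Proof of (ii).** By (i), we may assume $\kappa<\tau$. Put
$$
\Gamma_0=\sum_g\phi_g'(0),\qquad C_g=\Gamma_0\nu_g,\qquad f_g(s)=\phi_g(s)-C_g(e^s-1).
$$
By (11),
$$
\Gamma_0(1-e^{-t})\le\Delta_U\le\Delta_1. \tag{14}
$$

*Step 1: a bound without interactions.* We claim that
$$
\sum_g[f_g(s)]_+\le\Delta_1\quad\text{for all }s\in[-\ell,\ell]. \tag{15}
$$

Let $s\in[0,\ell]$, and give the discount $s$ to a set $A$. Then $e^x-1\le\nu(A)(e^s-1)$. For $y\in\{0,s\}$, (11) and concavity give
$$
\phi_g(y-x)\ge\phi_g(y)-\phi_g'(0)(e^x-1).
$$
Summing over groups shows $\Delta_1\ge\sum_{g\in A}f_g(s)$.

Now give the discount $s$ to the complement of $A$. Then $x\le s-\zeta$, where $1-e^{-\zeta}=\nu(A)(1-e^{-s})$. A group's log price falls by at least $y+\zeta$, with $y=-s$ in $A$ and $y=0$ outside $A$. For these values of $y$, (11) and concavity give
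$$
\phi_g(y+\zeta)\ge\phi_g(y)+\phi_g'(0)(1-e^{-\zeta}).
$$
Summing shows $\Delta_1\ge\sum_{g\in A}f_g(-s)$. In each case, taking $A$ to be the set of positive terms proves (15).

*Step 2: the personalized gain.* Fix a policy $z$ and put $w_g=z_g-x-t\in[-\ell,\ell]$. Market clearing gives $\sum_g\nu_ge^{w_g}=e^{-t}S_\alpha(p)\le1$. Hence
$$
\Delta(z)-\Delta_U\le\sum_g\big[\phi_g(t+w_g)-\phi_g(t)-C_g(e^{w_g}-1)\big].
$$
If $w_g\ge0$, the summand is at most $f_g(w_g)$ by concavity. If $w_g<0$, the inequality $\phi_g'(t+y)\ge e^{-t}\phi_g'(y)$ gives $\phi_g(t+w_g)-\phi_g(t)\le e^{-t}\phi_g(w_g)$. The summand is then at most $e^{-t}f_g(w_g)+(1-e^{-t})\tau C_g$. With (14) and $f_g(0)=0$, we obtain
$$
\Delta_\infty\le2\Delta_1+\sum_g\max_{[0,\ell]}f_g+\sum_g\max_{[-\ell,0]}f_g. \tag{16}
$$

*Step 3: averaging over levels.* We use the following fact. Let $f$ be differentiable and concave on $[0,m]$ with $f(0)=0$, and let $0<\epsilon<m$. Then $f'(s)\le f(s)/s$, so for $u\in[\epsilon,m]$,
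$$
f(u)\le[f(\epsilon)]_++\int_\epsilon^m[f(s)]_+\frac{ds}s. \tag{17}
$$
Since $t=\ell\kappa/(1+\kappa)<\ell\tau$, there is an $\epsilon\in(0,\ell)$ with $\epsilon\omega=t$, where $\omega=1-e^{-\epsilon}<\tau$.

Consider first a maximizer $u$ of $f_g$ on $[0,\ell]$. If $u\ge\epsilon$, we apply (17). If $u=0$, the maximum is zero. If $0<u<\epsilon$, then $\phi_g'(u)=C_ge^u$, and (11), applied from $u$ to $0$, gives $\phi_g(u)\le C_ge^u(e^u-1)$. In that case
$$
f_g(u)\le(1-e^{-u})\phi_g(u)\le\omega\,\phi_g(\epsilon)\le\phi_g(\omega\epsilon)=\phi_g(t).
$$
Adding the bounds for these cases, summing over $g$ and using (15) gives
$$
\sum_g\max_{[0,\ell]}f_g\le\Delta_1\Big(2+\log\frac\ell\epsilon\Big). \tag{18}
$$

On $[-\ell,0]$ we change variables. The function
$$
\tilde f_g(u)=f_g(\log(1-u))=\phi_g(\log(1-u))+C_gu
$$
is concave on $[0,\tau]$ and vanishes at zero. If its maximizer $u$ is at least $\omega$, we apply (17) with $\omega$ and $\tau$ in place of $\epsilon$ and $m$. If $0<u<\omega$, put $y=\log(1-u)$. Then $\phi_g'(y)=C_g(1-u)$, and (11), applied from $y$ to $0$, gives $\phi_g(y)\le-C_gu(1-u)$. So $\tilde f_g(u)\le C_gu^2\le C_g\omega^2$.

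Concavity of $u\mapsto1-e^{-\epsilon u}$ gives $\omega^2\le1-e^{-\epsilon\omega}=1-e^{-t}$. Hence $\sum_gC_g\omega^2\le\Delta_1$ by (14). With (15),
$$
\sum_g\max_{[-\ell,0]}f_g\le\Delta_1\Big(2+\log\frac\tau\omega\Big). \tag{19}
$$

Finally,
$$
\frac{\ell\tau}{\epsilon\omega}=\frac{\ell\tau}t=\tau+\frac\tau\kappa\le1+\frac\tau\kappa .
$$
Combining (16), (18) and (19) proves (ii).

**The two-sided bound.** Put $u=\tau/\kappa$. Parts (i) and (ii) give
$$
\frac{\Delta_\infty}{\Delta_1}-1\le\min\{u,\ 5+\log(1+u)\}.
$$
The first term is at most $4\log(1+u)$ for $u\le7$, and the second is at most $4\log(1+u)$ for $u\ge7$. The lower bound follows from Theorem 2 and Corollary 1(iv). ∎

### A.6 Proof of Example 3

Group 2 has indirect utility $-2\sqrt{p\,p_\beta}/M_2$ and spends half of its income on each good. Thus Assumption 2 holds.

The policy $z=(\ell-\sqrt\ell,0)$ has $B\le2$, so it gains at least $\ell-\sqrt\ell-O(1)$. The nonzero binary policies perform as follows.

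- Treating only group 1 gives $B\ge e^{\sqrt\ell}$. The gain is at most $\ell+1-\exp\big(\sqrt\ell/(2+2\kappa)\big)$, which is negative for large $\ell$.
- Treating only group 2 gains at most $1$.
- Universal treatment gains at most $\kappa\ell/(1+\kappa)+1$.

The limit inferior of $\Delta_\infty/\Delta_{\rm bin}$ is therefore at least $1+1/\kappa$. Theorem 3(i) gives the matching upper bound. ∎

### A.7 Proofs of Remarks 1 and 2

**Remark 1.** The rounding in A.2 leaves a zero discount at zero, so it never adds recipients. This proves the first claim.

The fiscal outlay is $\sum_g\gamma_gM_g(e^{z_g}-1)$. For the second claim, write $z_g=h(j+a)$ with $j$ an integer and $0\le a<1$. Round up to $h(j+1)$ with probability $(e^{ha}-1)/(e^h-1)$, and otherwise round down. Then $\mathbb Ee^{\hat z_g}=e^{z_g}$, and by (6),
$$
z_g-\mathbb E\hat z_g=hK(a)\le H(h).
$$
No recipient is added and expected outlay is unchanged. The expected log price does not rise, by Jensen's inequality. The expected loss is therefore at most $\Gamma H(h)$.

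**Remark 2.** For probability measures $\mu$ and $\nu$, the divergence of the partition $\{A,A^c\}$ equals $\max_{s\in\mathbb R}\Psi(s\mathbf 1_A)$. The maximum is attained at the log odds ratio. Lemma 3 therefore applies. Taking $z=\log(\mu/\nu)-\min\log(\mu/\nu)$, for which $\Psi(z)=\mathrm{KL}(\mu\|\nu)$, gives the upper bound.

For the lower bound, put $\theta=c/\ell$. Let $\mu$ be uniform on $[\theta,1+\theta]$ and let $\nu$ have density $L_c'$. By (8) and (9), the log likelihood ratio has range at most $\ell$, and $\mathrm{KL}(\mu\|\nu)=J(c,\ell)$. Every measurable set satisfies
$$
\nu(A)\ge L_c(\theta+\mu(A))\ge L_c(\mu(A)),
$$
so $\Psi(s\mathbf 1_A)\le c$ for all $s\in[0,\ell]$. After exchanging $A$ and $A^c$ if necessary, the log odds ratio lies in $[0,\ell]$. Hence every two-cell partition has divergence at most $c$.

Passing to a finite partition into equal intervals preserves both constraints, and the divergence tends to $J(c,\ell)$ as the mesh shrinks. The asymptotic formula was obtained in A.4(iii). ∎

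## References

Ageev, A. A. and Sviridenko, M. I. (2004). Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8.

Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica*, 89.

Bhatt, A., Nazer, B., Ordentlich, O. and Polyanskiy, Y. (2021). Information-distilling quantizers. *IEEE Transactions on Information Theory*, 67. arXiv:1812.03031.

Elmachtoub, A. N., Gupta, V. and Hamilton, M. L. (2021). The value of personalized pricing. *Management Science*, 67.

Hoppe, H. C., Moldovanu, B. and Ozdenoren, E. (2011). Coarse matching with incomplete information. *Economic Theory*, 47.

Jin, Y. and Li, Y. (2026). Coarse price discrimination. arXiv:2611.29933.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86.

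Lovász, L. (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer.

Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. *Econometrica*, 72.

McAfee, R. P. (2002). Coarse matching. *Econometrica*, 70.

Munro, E., Kuang, X. and Wager, S. (2025). Treatment effects in market equilibrium. *American Economic Review*, 115. arXiv:2109.11647.

Park, G. (2026). Policy targeting with market equilibrium. arXiv:2609.18600.

Pensia, A., Jog, V. and Loh, P.-L. (2024). Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. *IEEE Transactions on Information Theory*, 70. arXiv:2206.02765.

Roberts, L. G. (1962). Picture coding using pseudo-random noise. *IRE Transactions on Information Theory*, 8.

Wilson, R. (1989). Efficient and competitive rationing. *Econometrica*, 57.
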